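# Learning Convergence of Generalized Fuzzy CMAC from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the theorem of Wang, Baldwin and Martin on a generalized fuzzy CMAC trained cyclically on a fixed finite set of samples. For each learning rate in their admissible range the weights tend to a limit cycle, and this cycle shrinks to a least square solution as the rate tends to zero. Both statements follow by substitution into one elementary inequality. The sample matrix may have any rank.

**Key words.** Fuzzy CMAC, learning rule, limit cycle, least square error.

The CMAC (cerebellar model articulation controller) of Albus [1] learns a mapping by correcting a table of weights after each example. Lin and Chiang [2] analysed its convergence. Wang, Baldwin and Martin [3] treated a family of fuzzy versions, the generalized fuzzy CMAC. Their Theorem 9 gives a range of learning rates for which the weights approach a limit cycle. Their main result, Theorem 10, says that the least square error is reached when first the number of iterations tends to infinity and then the rate tends to zero.

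The learning rule is the cyclic Widrow–Hoff rule, a relaxed form of Kaczmarz's method, and in that language the results are older. For the limit cycle see Tanabe [4] and Eggermont, Herman and Lent [5]. For the vanishing rate see Censor, Eggermont and Gordon [6], and Luo [7], who also describes earlier work of Kohonen.

The shortest proofs known to us write one iteration as $v\mapsto Gv+g$ and have three stages.

(1) Show that $G$ contracts the span of the samples.

(2) Find how $G$ and $g$ depend on the rate. This is done by expanding a matrix product [3, 8], or through the triangular matrices of successive over-relaxation, as in Natterer [9] and in [10, §2.3]. The expansion also settles stage (1), but only for small rates.

(3) Solve $(I-G)c=g$, which degenerates at rate zero. Then cancel a factor of the rate, pass to the limit in the inverse, and recognize the normal equations.

Our proof removes stages (2) and (3). We carry an arbitrary comparison vector through the estimate for stage (1), at the cost of completing one square. The resulting inequality already says that a limit cycle has nearly the least error. The matrix $G$ is never formed, and nothing is expanded in the rate or inverted. The proof covers the whole admissible range of rates and does not need the invertibility assumed in Eq. (22) of [3].

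The ingredients have precedents. The one-sample estimate is the standard one behind the loss bounds of Cesa-Bianchi, Long and Warmuth [11]. Comparing the errors met during an iteration with those at its start is a known way to get convergence rates for consistent systems [12, 13]. Differences of consecutive iterations are used in [3]. The closest inequalities are the per-iteration estimates of Nedić and Bertsekas [14] and of Mishchenko, Khaled and Richtárik [15] for convex sums. Those have additive error terms and assume, respectively, bounded subgradients and small steps. Our contribution is a form whose error term is a multiple of the comparison vector's own error. It holds at every admissible rate, and so proves both theorems.

## 1 The Network and Its Learning Rule

In this section, we recall the model of [3] and fix notation.

There are $n$ memory cells and $N$ samples $(x_s,Y_s)$. Cell $k$ has a generalized fuzzy basis function $b_k$ with values in $[0,1]$. How $b_k$ is built from membership functions will not matter. Sample $s$ has a selection vector $a_s\in\{0,1\}^n$, which is the same at each presentation, as in the proofs of [3].

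**Definition 1.** For a weight vector $v\in\mathbb R^n$, the output on sample $s$ is $w_s^Tv$, where

$$w_{s,k}=\frac{a_{s,k}\,b_k(x_s)}{\sum_l a_{s,l}\,b_l(x_s)} .$$

The denominator is positive, as it must be for the output to be defined. Let $A$ be the matrix with rows $w_s^T$ and let $Y=(Y_1,\dots,Y_N)^T$. With the Euclidean norm, the square error is

$$E(v)=\tfrac12\|Y-Av\|^2 .$$

The entries of $w_s$ are nonnegative and sum to 1, so $0<\|w_s\|\le1$.

**Definition 2.** The learning rate is $\eta=\alpha/M$, where $M>0$ is a constant of the network. Starting from a fixed vector $v_1^{(0)}=v^0$, iteration $i=0,1,\dots$ makes the $N$ steps

$$v_{s+1}^{(i)}=v_s^{(i)}+\eta\,\bigl(Y_s-w_s^Tv_s^{(i)}\bigr)\,w_s,\qquad s=1,\dots,N, \tag{1}$$

and then sets $v_1^{(i+1)}=v_{N+1}^{(i)}$. We call $\alpha$ *admissible* if

$$0<\alpha<\min_s\frac{2M}{\|w_s\|^2}=\min_s\frac{2M\bigl(\sum_k a_{s,k}b_k(x_s)\bigr)^2}{\sum_k a_{s,k}b_k(x_s)^2}.$$

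This is the condition of [3, Theorem 9]. Put

$$\theta=1-\frac\eta2\max_s\|w_s\|^2,\qquad \gamma=\frac{\theta}{(1+N\eta)^2}.$$

Both numbers are positive for admissible $\alpha$, and both tend to 1 as $\alpha\to0$.

We need two facts of linear algebra. Let $V$ be the span of the $w_s$. Each step of (1) adds a vector of $V$, so the weights stay in $v^0+V$. Since $\ker A=V^\perp$, the matrix $A$ maps $V$ bijectively onto its range. Hence there is $\sigma>0$ with

$$\|Az\|\ge\sigma\|z\|\qquad\text{for all } z\in V. \tag{2}$$

For the same reason there is exactly one $v^*\in v^0+V$ such that $Av^*$ is the orthogonal projection of $Y$ onto the range of $A$. By Pythagoras' theorem,

$$E(v)=E(v^*)+\tfrac12\|A(v-v^*)\|^2\qquad\text{for all } v. \tag{3}$$

Thus $E^*=E(v^*)$ is the least square error.

**Remark 1.** We have $A^T(Y-Av^*)=0$. So if $A^TA$ is invertible, then $v^*=(A^TA)^{-1}A^TY$, the limit stated in [3].

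## 2 The Basic Inequality and Convergence to a Limit Cycle

In this section, we prove the inequality and apply it with zero targets.

**Theorem 1.** *Let $\alpha$ be admissible and let the targets $Y$ be arbitrary. If $N$ consecutive learning steps take $v$ to $v'$, then for every $u\in\mathbb R^n$,*

$$\|v'-u\|^2\le\|v-u\|^2-2\eta\gamma\,E(v)+\frac{2\eta}{\theta}\,E(u). \tag{4}$$

*Proof.* The steps use each sample once. Renumbering the samples changes none of $E,\theta,\gamma$, so we may write the steps as

$$v_1=v,\qquad v_{s+1}=v_s+\eta d_sw_s,\qquad v_{N+1}=v',$$

where $d_s=Y_s-w_s^Tv_s$. Let $r_s=Y_s-w_s^Tu$. Then $w_s^T(v_s-u)=r_s-d_s$, so

$$\begin{aligned}
\|v_{s+1}-u\|^2-\|v_s-u\|^2&=2\eta d_s(r_s-d_s)+\eta^2\|w_s\|^2d_s^2\\
&\le2\eta\,(d_sr_s-\theta d_s^2)\\
&\le\eta\,(r_s^2/\theta-\theta d_s^2).
\end{aligned}$$

The last step is $(r_s-\theta d_s)^2\ge0$. Summing over $s$, with $d=(d_1,\dots,d_N)^T$, gives

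$$\|v'-u\|^2\le\|v-u\|^2-\eta\theta\|d\|^2+\frac{2\eta}{\theta}\,E(u). \tag{5}$$

The $s$th entry of $Y-Av-d$ is $w_s^T(v_s-v)$. Its absolute value is at most $\eta\sum_j|d_j|\le\eta\sqrt N\,\|d\|$. Therefore

$$\|Y-Av-d\|\le N\eta\,\|d\|. \tag{6}$$

It follows that $2E(v)\le(1+N\eta)^2\|d\|^2$, which turns (5) into (4). ∎

**Theorem 2.** *If $\alpha$ is admissible, then $c_s(\alpha)=\lim_{i\to\infty}v_s^{(i)}$ exists for each $s$. That is, the learning converges to a limit cycle.*

*Proof.* Fix $s$ and let $z_i=v_s^{(i+1)}-v_s^{(i)}\in V$. The targets cancel when two copies of (1) are subtracted, so $N$ steps with zero targets take $z_i$ to $z_{i+1}$. Theorem 1 with $Y=0$ and $u=0$, followed by (2), gives

$$\|z_{i+1}\|^2\le\|z_i\|^2-\eta\gamma\|Az_i\|^2\le(1-\eta\gamma\sigma^2)\|z_i\|^2 .$$

Thus $\|z_i\|$ decays geometrically, and $\sum_i z_i$ converges. ∎

## 3 Proof of Convergence to the Least Square Error

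In this section, we apply the same inequality with the true targets. This gives the main theorem, which contains [3, Theorem 10].

**Theorem 3.** *For every initial vector, every $s$ and every admissible $\alpha$,*

$$E^*\le E\bigl(c_s(\alpha)\bigr)\le\frac{E^*}{\theta\gamma}. \tag{7}$$

*Consequently*

$$\lim_{\alpha\to0^+}\lim_{i\to\infty}E\bigl(v_s^{(i)}\bigr)=E^*\qquad\text{and}\qquad\lim_{\alpha\to0^+}\lim_{i\to\infty}v_s^{(i)}=v^* .$$

*Proof.* In (4) take $v=v_s^{(i)}$, $v'=v_s^{(i+1)}$ and $u=v^*$, and let $i\to\infty$. The two distances have the same limit and cancel. What remains is $\gamma E(c_s)\le E^*/\theta$, which proves (7).

Since $\theta\gamma\to1$ as $\alpha\to0$, we get $E(c_s)\to E^*$. Since $c_s-v^*\in V$, Eqs. (2) and (3) give

$$\sigma^2\|c_s-v^*\|^2\le2\bigl(E(c_s)-E^*\bigr)\to0. \qquad ∎$$

The proof is now complete. The two remarks below are not needed for it. They show that known refinements follow from the same estimates.

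**Remark 2.** The matrix proofs give $c_s(\alpha)=v^*+O(\alpha)$ [9, 10], and so does this one. Let $\alpha$ be admissible. By continuity, the $N$ steps beginning with sample $s$ take $c_s$ to itself. For these steps $\sum_jd_jw_j=0$, so $d$ is orthogonal to the range of $A$. The projection of $Y-Ac_s-d$ onto that range is therefore $A(v^*-c_s)$. Also (5) with $u=v^*$ gives $\theta\|d\|\le\sqrt{2E^*}$. By (2) and (6),

$$\sigma\|c_s-v^*\|\le\|A(c_s-v^*)\|\le\frac{N\eta}{\theta}\sqrt{2E^*}.$$

By (3), this sharpens (7) to $E(c_s)\le\bigl(1+(N\eta/\theta)^2\bigr)E^*$. Neither bound on the error involves the conditioning of $A$.

**Remark 3.** The rate may also tend to zero during training, as in [7, 8]. Suppose iteration $i$ uses $\eta_i>0$, where $\eta_i\to0$ and $\sum_i\eta_i=\infty$. Then $v_s^{(i)}\to v^*$ for every $s$.

Indeed, the rate is admissible for large $i$. Write $\theta_i,\gamma_i$ for its constants, and put $e_i=\|v_1^{(i)}-v^*\|^2$ and $\beta_i=\eta_i\gamma_i\sigma^2$. Eqs. (2)–(4) give

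$$e_{i+1}\le(1-\beta_i)e_i+2\eta_i(\theta_i^{-1}-\gamma_i)E^* .$$

Fix $\varepsilon>0$. For large $i$ we have $0<\beta_i<1$, and the last term is at most $\varepsilon\beta_i$. Hence $e_{i+1}-\varepsilon\le(1-\beta_i)(e_i-\varepsilon)$. As $\sum_i\beta_i=\infty$, we get $\limsup e_i\le\varepsilon$. Thus $v_1^{(i)}\to v^*$. The other values of $s$ follow in turn from (1), because $\eta_i\to0$.

## 4 Conclusion

For cyclic training on a fixed finite set of samples, both convergence theorems of [3] follow from inequality (4). The limit cycle exists because $\gamma>0$ at every admissible rate. Its error tends to the least square error because $\theta\gamma\to1$ as the rate tends to zero. The argument uses the fuzzy structure only through $\|w_s\|\le1$, so it applies to every member of the generalized fuzzy CMAC family.
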